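# On the number of support points of efficient discriminating designs for several regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many different experimental conditions are needed to discriminate between several linear regression models with respect to the $T_p$-optimality criterion. For every set of pairwise comparisons, the worst-case number of support points required for efficiency $1-\varepsilon$ is determined up to absolute constants. If $k$ models with $m$ parameters are all compared with each other, its order is $km\min\{k,\,1/\varepsilon,\,m+\varepsilon^{-1/2}\}$. For equally weighted comparisons the term $\varepsilon^{-1/2}$ is replaced by $1/(k\varepsilon)$. For optimal designs the worst case is found exactly. It is attained on open sets of parameters, which disproves a conjecture of Braess and Dette [*Ann. Statist.* **41** (2013) 897–922].

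## 1. Introduction

If several regression models are plausible for a response, the experiment should make it possible to tell them apart. Each new experimental condition, such as a further dose level, has its own cost. It is therefore of interest how many conditions are needed.

The $T$-optimality criterion for two rival models goes back to Atkinson and Fedorov (1975a), who also treated several models [Atkinson and Fedorov (1975b)]. For one comparison, $m+1$ support points suffice if the fitted model is linear with $m$ parameters; see Dette and Titoff (2009) for a detailed study of this case. Braess and Dette (2013) investigated the $T_p$-criterion, a weighted sum of $T$-criteria. They showed that there is an optimal design with at most $n+1$ points, where $n$ counts the fitted parameters of all comparisons. Their computed designs had far smaller supports, and they conjectured that generically the size is one plus the largest dimension of a fitted model. For $k$ models with $m$ parameters, the two numbers are $k(k-1)m+1$ and $m+1$. The gap matters because problems with more than 200 comparisons arise from Bayesian criteria [Dette, Melas and Guchenko (2015)].

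In practice a design with high efficiency is sufficient, and some general results apply to such designs. Spectral sparsification [Batson, Spielman and Srivastava (2012); see also Boutsidis, Drineas and Magdon-Ismail (2013)] gives efficiency $1-\varepsilon$ with $O(km/\varepsilon^2)$ points. The order $km/\varepsilon$ can be derived from the volume sampling identities of Dereziński, Warmuth and Hsu (2022), and we claim no novelty for that bound. If the only fitted model consists of the constants, one obtains the core-set problem for balls, whose order is $1/\varepsilon$ [Bădoiu and Clarkson (2008)].

In the present paper we ask *how the size of an efficient design depends on which models are compared with which*. The notation is introduced in Section 2, and Section 3 gives the answer, up to absolute constants, for every set of comparisons. For example, if $m$ is fixed and all pairs are compared, the worst case has order

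$$\min\{k^2,\;k/\sqrt\varepsilon\}\ \text{ for arbitrary weights},\qquad \min\{k^2,\;k+1/\varepsilon\}\ \text{ for equal weights}.$$

Both orders are below $k/\varepsilon$. The reason is that the same regression function enters many comparisons, and it cannot be hard to integrate for all of them.

The upper bounds are proved in Section 4 in two steps.

1. An extremal problem for the graph of comparisons and a trace inequality select a small number of moments.
2. Support points are removed while these moments are kept fixed.

Matching lower bounds are constructed in Section 5. In Section 6 we determine the exact worst case for optimal designs. In particular, if all pairs are compared, the bound $n+1$ is sharp if and only if $k\le 2m$.

## 2. Preliminaries

A design $\xi$ is a finitely supported probability measure on a compact metric space $\mathcal X$, and $\xi_x$ is its mass at $x$. The $j$th model is a linear space $V_j\subset C(\mathcal X)$ of dimension $m_j\ge1$ $(j=1,\dots,k)$. Fixing its parameter selects a function $\eta_j\in V_j$. Let $\mathcal I$ be a nonempty set of pairs $(i,j)$, $i\ne j$, with weights $p_{ij}>0$. The criterion is

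$$T(\xi):=\sum_{(i,j)\in\mathcal I}p_{ij}\min_{u\in V_j}\int(\eta_i-u)^2\,d\xi. \tag{2.1}$$

It is an upper semicontinuous function of finitely many moments, so an optimal design exists. We assume that the optimal value is positive and call $T(\xi)/\max T$ the *efficiency* of $\xi$. The normalization of the weights is irrelevant.

Definition (2.1) also makes sense for measures of any total mass. Given such a measure $\xi$, let $u_{ij}\in V_j$ be minimizers in (2.1), and put

$$r_{ij}:=\eta_i-u_{ij},\qquad \psi:=\sum_{(i,j)\in\mathcal I} p_{ij}r_{ij}^2 .$$

For every other measure $\zeta$ we have

$$T(\zeta)=\int\psi\,d\zeta-\sum_{(i,j)\in\mathcal I} p_{ij}\max_{u\in V_j}\int(2r_{ij}u-u^2)\,d\zeta. \tag{2.2}$$

Hence $T(\zeta)\le\int\psi\,d\zeta$, with equality if and only if

$$\int r_{ij}u\,d\zeta=0\qquad\text{for all }(i,j)\in\mathcal I,\ u\in V_j. \tag{2.3}$$

**Definition 2.1.** Let $N_\varepsilon(\mathcal I,m)$ be the smallest integer $N$ such that, for all choices of $\mathcal X$, $V_j$, $\eta_j$ and $p_{ij}$ with $m_j\le m$, some design with at most $N$ support points has efficiency at least $1-\varepsilon$. If $\mathcal I$ contains all $k(k-1)$ pairs, we write $N_\varepsilon(k,m)$. If in addition only equal weights are admitted, we write $N^{\rm eq}_\varepsilon(k,m)$.

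For $\mathcal J\subset\mathcal I$ define the degrees

$$a_i:=\#\{j\mid (i,j)\in\mathcal J\},\qquad b_j:=\#\{i\mid(i,j)\in\mathcal J\}.$$

For $\mathcal J=\mathcal I$ we write $d_j$ instead of $b_j$, and we call model $j$ a *rival* if $d_j\geq1$. The decisive quantity is

$$\kappa_\varepsilon(\mathcal I):=\max\{\#\mathcal J\mid \mathcal J\subset\mathcal I,\ a_ib_j\le1/\varepsilon\text{ for all }(i,j)\in\mathcal J\}. \tag{2.4}$$

Throughout, $s:=1/\varepsilon$. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

**Example 2.2.** If $d$ models are tested against one rival, or one model against $d$ rivals, then $\kappa_\varepsilon=\min\{d,\lfloor s\rfloor\}$.

**Example 2.3.** Let $\mathcal I$ contain all pairs. The pairs $(i,i+l)$, taken modulo $k$, with $1\le l\le\min\{k-1,\sqrt s\}$ form an admissible set in (2.4). Conversely, every admissible set satisfies

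$$\frac{\#\mathcal J}{\sqrt s}\le\sum_{(i,j)\in\mathcal J}\frac1{\sqrt{a_ib_j}}\le\frac12\sum_{(i,j)\in\mathcal J}\Big(\frac1{a_i}+\frac1{b_j}\Big)\le k .$$

Thus $\kappa_\varepsilon\asymp k\min\{k,\sqrt s\}$.

## 3. Characterization of the support size

The two theorems of this section are proved in Sections 4 and 5.

**Theorem 3.1.** *For every set $\mathcal I$ of comparisons, every $m\ge1$ and $0<\varepsilon\le1/2$,*

$$N_\varepsilon(\mathcal I,m)\asymp m\Big(\kappa_\varepsilon(\mathcal I)+\sum_{j=1}^k\min\{d_j,\,m,\,1/\varepsilon\}\Big).$$

**Corollary 3.2.** *For $k\ge2$, $m\geq1$ and $0<\varepsilon\le1/2$,*

$$N_\varepsilon(k,m)\asymp km\,\min\{k,\ 1/\varepsilon,\ m+\varepsilon^{-1/2}\}.$$

*Proof.* By Theorem 3.1 and Example 2.3 the order is $km(\min\{k,\sqrt s\}+\min\{k,m,s\})$. The sum in parentheses lies between $\min\{k,s,m+\sqrt s\}$ and twice this number. ∎

For $m\le k$ there are four regimes, which are listed in Table 1. In the second one, the loss of efficiency falls from $1/m$ to $1/m^2$ while the support grows only by a constant factor.

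**Table 1.** *Order of $N_\varepsilon(k,m)$ for $m\le k$*

| Range of $\varepsilon\le 1/2$ | Number of support points |
|---|---|
| $\varepsilon\ge 1/m$ | $km/\varepsilon$ |
| $1/m^2\le\varepsilon\le1/m$ | $km^2$ |
| $1/k^2\le\varepsilon\le1/m^2$ | $km/\sqrt\varepsilon$ |
| $\varepsilon\le1/k^2$ | $k^2m$ |

Equal weights lead to a different law.

**Theorem 3.3.** *For $k\ge2$, $m\geq1$ and $0<\varepsilon\le1/2$,*

$$N^{\rm eq}_\varepsilon(k,m)\asymp km\,\min\{k,\ 1/\varepsilon,\ m+1/(k\varepsilon)\}.$$

## 4. Reduction of the support

We repeatedly remove a fixed proportion of the support, as Reis and Rothvoss (2020) did for graph sparsification; see Lau, Wang and Zhou (2024) for a version with linear constraints. The idea of integrating some leading eigenfunctions exactly and the remainder approximately is familiar from kernel quadrature [Hayakawa, Oberhauser and Lyons (2022)]. What is specific to the present problem is the choice of these functions in Section 4.2.

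### 4.1. The reduction step

**Lemma 4.1** [Marcus, Spielman and Srivastava (2015)]. *Let finitely many vectors $y_x$ satisfy $\sum y_xy_x^T\preceq I$ and $|y_x|^2\le1/16$. Then they can be divided into four classes, in each of which $\sum y_xy_x^T\preceq\frac9{16}I$.*

This is their Corollary 1.5 with $r=4$ and $\delta=1/16$. It is stated there for $\sum y_xy_x^T=I$, which is achieved by adding short eigenvectors of $I-\sum y_xy_x^T$.

The next lemma is a deterministic second-moment version of the rounding theorem of Bansal (2019). We include the short proof.

**Lemma 4.2.** *Let $y_x$ $(x\in S)$ be finitely many Euclidean vectors, and let $\mathcal Z\subset\mathbb R^S$ be a subspace of codimension at most $R$, where $R\ge1$. Then some $z\in\mathcal Z\cap[-1,1]^S$ has fewer than $2R$ coordinates in $(-1,1)$ and satisfies*

$$\Big|\sum z_xy_x\Big|^2\le2\sum|y_x|^2 .$$

*Proof.* Put $F(z):=|\sum z_xy_x|^2-2\sum z_x^2|y_x|^2$. Among all $z\in\mathcal Z\cap[-1,1]^S$ with $F(z)\le0$, choose one for which $K:=\{x\mid |z_x|<1\}$ is smallest. Suppose that $\#K\ge2R$.

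In the variables $|y_x|z_x$ $(x\in K,\ y_x\ne0)$, the restriction of $F$ to $\mathbb R^K$ has the matrix $\Gamma-2I$, where $\Gamma$ is a Gram matrix of unit vectors. Since $\operatorname{tr}\Gamma\le\#K$, fewer than $\#K/2$ eigenvalues of $\Gamma$ exceed 2. Thus $F\le0$ on a subspace of $\mathbb R^K$ of dimension greater than $R$. This subspace contains a nonzero $z'\in\mathcal Z$.

The function $F$ is concave on the line $z+\mathbb Rz'$. Hence $F\le0$ at one end of the segment in which this line meets the cube. This contradicts the minimality of $K$. ∎

Given a design $\xi$, we regard all functions as elements of $L^2(\xi)$ with norm $\|\cdot\|$. In the rest of this section $j$ runs through the rivals. Let $v_j$ be the vector of an orthonormal basis of $V_j$ and $h_j:=|v_j|^2$, so that $\int h_j\,d\xi\le m$. For numbers $t_j\ge1$ put

$$H:=\sum_jt_jh_j,\qquad Q_j(g):=\int g^2\,\frac{t_jh_j}{H}\,d\xi,$$

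where $0/0:=0$. We note that

$$\sum_jQ_j(g)\le\|g\|^2. \tag{4.1}$$

**Lemma 4.3.** *Let $A\ge1$ and $0<\varepsilon<1$. Assume that for every design $\xi$ there are numbers $t_j\ge1$, subspaces $E_j\subset L^2(\xi)$ and functions $g_{ij}\in r_{ij}+E_j$ such that*

$$m\sum_j t_j\le A,\qquad m\sum_j\dim E_j\le2A,\qquad \sum_{(i,j)\in\mathcal I} p_{ij}\frac{Q_j(g_{ij})}{t_j}\le2\varepsilon T(\xi). \tag{4.2}$$

*Then some design with at most $1200A$ support points has efficiency at least $1-\varepsilon$.*

*Proof.* Let $\xi$ have $\nu>1200A$ support points, and let $v$ be the vector of an orthonormal basis of $\sum_jV_j$. Since $\int(|v|^2+H)\,d\xi\le2A$, at least $\nu/2$ support points satisfy

$$\xi_x\big(|v(x)|^2+H(x)\big)\le4A/\nu\le1/16. \tag{4.3}$$

Lemma 4.1, applied to the vectors $\sqrt{\xi_x}\,v(x)$, gives a set $S$ of at least $\nu/8$ such points with

$$\sum_{x\notin S}\xi_xu(x)^2\ge\tfrac7{16}\|u\|^2\qquad\text{for all }u\in\textstyle\sum_jV_j. \tag{4.4}$$

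We apply Lemma 4.2 on $S$ to the vectors

$$y_x:=\xi_x\big(\sqrt{p_{ij}}\,g_{ij}(x)v_j(x)\big)_{(i,j)\in\mathcal I}.$$

The subspace $\mathcal Z$ is defined by $\sum z_x=0$ and by $\sum z_x\xi_xf(x)=0$, where $f$ is $1$, $\psi$, or a product of an element of $E_j$ and an element of $V_j$. We may take $R=3+m\sum\dim E_j\le5A$.

With the resulting vector $z$, define $\zeta_x:=(1+z_x)\xi_x$ on $S$ and $\zeta_x:=\xi_x$ elsewhere. Then $\zeta$ is a design and $\int\psi\,d\zeta=T(\xi)$. Since $\sum z_x=0$, at least $\#S/2-2R\ge\nu/32$ coordinates of $z$ equal $-1$. Thus $\zeta$ has at most $31\nu/32$ support points.

From $\int r_{ij}v_j\,d\xi=0$ and $g_{ij}-r_{ij}\in E_j$ it follows that

$$\int r_{ij}v_j\,d\zeta=\sum_{x\in S}z_x\xi_xg_{ij}(x)v_j(x).$$

We use (2.2) and (4.4), then Lemma 4.2, and finally (4.3) and (4.2):

$$T(\xi)-T(\zeta)\le\frac{16}7\Big|\sum_{x\in S} z_xy_x\Big|^2\le\frac{32}7\sum_{x\in S}\xi_x^2\sum_{(i,j)} p_{ij}g_{ij}(x)^2h_j(x)\le\frac{32}{7}\cdot\frac{4A}\nu\cdot2\varepsilon T(\xi).$$

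The relative loss is therefore at most $37\varepsilon A/\nu$.

Start with an optimal design and repeat this step until at most $1200A$ points remain. The support sizes decrease geometrically, so the sum of the numbers $1/\nu$ over all steps is at most $32/(1200A)$. Since $37\cdot32<1200$, the total relative loss is less than $\varepsilon$. ∎

### 4.2. The choice of the moments

*Proof of the upper bound in Theorem 3.1.* Choose $\mathcal J\subset\mathcal I$ to maximize

$$s^{\#\mathcal J}\Big/\Big(\prod_ia_i!\,\prod_jb_j!\Big).$$

Deleting or adding one pair shows that

$$a_ib_j\le s\ \text{ on }\mathcal J,\qquad(a_i+1)(b_j+1)\ge s\ \text{ on }\mathcal I\setminus\mathcal J. \tag{4.5}$$

In particular, $\sum b_j=\#\mathcal J\le\kappa_\varepsilon(\mathcal I)$. Put

$$t_j:=b_j+\min\{d_j,m,s\}\ge b_j+1,\qquad A:=m\sum_j t_j .$$

It suffices to verify (4.2) for an arbitrary design $\xi$. There are three cases.

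(1) If $t_j\ge s$, take $E_j=\{0\}$ and $g_{ij}=r_{ij}$. Then $Q_j(g_{ij})/t_j\le\varepsilon\|r_{ij}\|^2$.

(2) If $d_j\le t_j<s$, let $E_j$ be spanned by the $d_j$ residuals $r_{ij}$, and take $g_{ij}=0$. Then $\dim E_j\le t_j$.

(3) Otherwise $t_j<\min\{d_j,s\}$, and hence $t_j=b_j+m$. Put

$$\tau_j:=s/(2t_j),\qquad U_j:=\operatorname{span}\{\eta_i\mid a_i\ge\tau_j\}.$$

If $(i,j)\in\mathcal I\setminus\mathcal J$, then (4.5) gives $a_i+1\ge s/t_j>1$. Thus $a_i\ge1$ and $a_i\ge(a_i+1)/2\ge\tau_j$. Consequently, all residuals belonging to the rival $j$ lie in

$$W_j:=U_j+V_j+\operatorname{span}\{\eta_i\mid(i,j)\in\mathcal J\}.$$

Diagonalize the form $Q_j$ on $U_j$. Let $c_j$ be the number of eigenvalues greater than $1/\tau_j$, and let $U_j'$ be spanned by the other eigenvectors. Take for $E_j$ the orthogonal complement of $U_j'$ in $W_j$, and for $g_{ij}$ the orthogonal projection of $r_{ij}$ onto $U'_j$. Then

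$$\dim E_j\le c_j+m+b_j=c_j+t_j,\qquad \frac{Q_j(g_{ij})}{t_j}\le\frac{\|r_{ij}\|^2}{\tau_jt_j}=2\varepsilon\|r_{ij}\|^2 .$$

This proves the third inequality in (4.2), and it remains to bound $\sum c_j$. Apply the Gram–Schmidt procedure to the functions $\eta_i$ in the order of decreasing $a_i$. This gives functions $e_i$ of norm 0 or 1. For every $j$, the nonzero $e_i$ with $a_i\ge\tau_j$ form an orthonormal basis of $U_j$. Computing the trace of $Q_j$ in this basis yields

$$c_j\le\tau_j\sum_{i:\,a_i\ge\tau_j}Q_j(e_i)\le\sum_ia_iQ_j(e_i).$$

By (4.1), $\sum c_j\le\sum a_i=\#\mathcal J\le\sum t_j$. Therefore $m\sum\dim E_j\le2A$. ∎

*Proof of the upper bound in Theorem 3.3.* The bound of order $km\min\{k,s\}$ follows from the preceding proof and Example 2.3. For the remaining bound let $p_{ij}=1$, $t_j=t:=m+s/k$ and $A:=kmt$.

Given $\xi$, put $r_{jj}:=0$ and choose $l$ with $\sum_i\|r_{il}\|^2\le T(\xi)/k$. Take $E_j:=V_j+V_l$ and $g_{ij}:=r_{il}\in r_{ij}+E_j$. Then $\dim E_j\le2t$, and (4.1) gives

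$$\sum_{i\ne j}\frac{Q_j(g_{ij})}t\le\frac1t\sum_i\|r_{il}\|^2\le\frac{T(\xi)}{kt}\le\varepsilon T(\xi).$$

Lemma 4.3 completes the proof. ∎

## 5. Design problems requiring large supports

The following examples have finite design spaces, and some weights and some functions $\eta_j$ vanish. Neither feature is essential.

Suppose that $\xi^*$ has full support and that $T(\xi)<(1-\varepsilon)T(\xi^*)$ for all designs $\xi$ with at most $N$ points. These designs form a compact set. The criterion is jointly upper semicontinuous in the design, the weights, the parameters and the bases of the $V_j$, while $T(\xi^*)$ is continuous in these data. Hence the inequality persists under small perturbations, and we may admit zero weights.

Moreover, a problem on a finite set can be moved to an interval. Replace each function $f$ by $\sum_xf(x)\varphi_x$, where the $\varphi_x\geq 0$ are smooth bumps of height 1 with disjoint supports. This does not change the best value attainable with $N$ points.

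### 5.1. The construction

Let $\mathcal J\subset\mathcal I$ be nonempty, $q\in\mathbb N$ and $L:=q\,\#\mathcal J$. Consider the design space

$$\mathcal X:=\{o\}\cup\{(i,j,c)\mid(i,j)\in\mathcal J,\ 1\le c\le q\}.$$

For $a_i>0$ and $b_j>0$ define

$$f_i:=\mathbf 1_{(i,\cdot,\cdot)}-q^{1/2}\mathbf 1_o,\qquad \phi_{jc}:=\mathbf 1_{(\cdot,j,c)}+q^{-1/2}\mathbf 1_o,$$

where a dot marks a free coordinate. If $(i,j)\in\mathcal J$, then $f_i$ and $\phi_{jc}$ are orthogonal with respect to the counting measure.

**Lemma 5.1.** *Consider a design problem on $\mathcal X$, let $r_{ij}$ and $\psi$ refer to the counting measure, and let $\sigma>0$. Assume that:*

(i) *for $(i,j)\in\mathcal J$, the space $V_j$ contains $\phi_{j1},\dots,\phi_{jq}$, and $r_{ij}=f_i$ on their supports;*

(ii) *$p_{ij}\ge b_j/\sigma$ for $(i,j)\in\mathcal J$;*

(iii) *$0<\psi(x)\le3$ for $x\ne o$, and $0<\psi(o)\le3L$.*

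*Divide all regression functions by $\sqrt\psi$. Then the new problem has an optimal design with full support, and every design with at most $L/2$ points has efficiency at most $1-1/(27\sigma)$.*

*Proof.* The value of a design $\xi$ in the new problem equals $T(w)$ in the old one, where $w:=\xi/\psi$ and $\int\psi\,dw=1$. By (2.2) and (2.3), $T(w)\le1$, with equality for constant $w$.

Put $Z_{jc}:=w_o+\sum_iw_{ijc}$. For $u=\sum_c\theta_c\phi_{jc}$ we have

$$\int u^2\,dw\le\sum_c\theta_c^2Z_{jc},\qquad\int r_{ij}u\,dw=\sum_c\theta_c(w_{ijc}-w_o).$$

Let $\Delta:=\sum|w_{ijc}-w_o|$ and $Z:=Lw_o+\sum w_{ijc}\ge\sum_{j,c}Z_{jc}$. We maximize over $\theta$ in (2.2) and use (ii) and the Cauchy–Schwarz inequality:

$$1-T(w)\ge\frac1\sigma\sum_{i,j,c}\frac{(w_{ijc}-w_o)^2}{Z_{jc}/b_j}\ge\frac{\Delta^2}{\sigma Z}.$$

If at least half of the $w_{ijc}$ vanish, then $\Delta\ge Lw_o/2$ and

$$\Delta\ge\sum_{w_{ijc}>0}(w_{ijc}-w_o)+\sum_{w_{ijc}=0}w_o\ge\sum w_{ijc}.$$

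Hence $Z\le3\Delta$. By (iii), $3Z\ge\int\psi\,dw=1$, and the assertion follows. ∎

We call $\mathcal J$ *bipartite* if no index occurs in it both as a first and as a second component.

**Lemma 5.2.** *Let $0<\varepsilon\le1/2$. Assume that $\mathcal J\subset\mathcal I$ is bipartite and satisfies one of the following conditions:*

(a) *$b_j\le1$ for all $j$;*

(b) *$b_j\le\min\{m/2,\ s/28\}$ for all $j$;*

(c) *$a_ib_j\le s/28$ for all $(i,j)\in\mathcal J$.*

*Then $N_\varepsilon(\mathcal I,m)\ge m\,\#\mathcal J/4$. If $\mathcal J=\{1,\dots,D\}\times\{D+1,\dots,k\}$ with $D\le k/2$, the same bound holds for $N^{\rm eq}_\varepsilon(k,m)$.*

*Proof.* Let $\mathcal J$ be nonempty. Pairs outside $\mathcal J$ get weight 0. Below, $i$ is a first and $j$ a second component of a pair in $\mathcal J$. We put $V_i:=\mathbb R\eta_i$ and $\eta_j:=0$.

(a) Let $q=m$, $p_{ij}=1$ and $\eta_i=\mathbf 1_o$. Let $V_j$ be spanned by the functions $\mathbf 1_o+\lambda\mathbf 1_{(\cdot,j,c)}$, $1\le c\le m$. The contribution of $(i,j)$ to $T(\xi)$ is

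$$\Big(\xi_o^{-1}+\lambda^{-2}\sum_c\xi_{ijc}^{-1}\Big)^{-1}\le1,$$

and it vanishes if one of these masses does. Hence $T(\xi)\le\#\mathcal J/3$ for designs with at most $L/3$ points. A design with full support and $\xi_o=3/4$ has a value greater than $2\,\#\mathcal J/3$ if $\lambda$ is large.

(b) Let $q=\lceil m/2\rceil$, $p_{ij}=1$ and $\eta_i=f_i$. Let $V_j$ be spanned by the $\phi_{jc}$ and the $b_j$ functions $\mathbf 1_{(i,\cdot,\cdot)}-\mathbf 1_{(i,j,\cdot)}$ with $(i,j)\in\mathcal J$. Then $\dim V_j\le m$ and $r_{ij}=\mathbf 1_{(i,j,\cdot)}-q^{1/2}\mathbf 1_o$. Thus $\psi(x)=1$ for $x\ne o$ and $\psi(o)=L$. Lemma 5.1 applies with $\sigma=s/28$, and $1/(27\sigma)>\varepsilon$.

(c) Let $q=m$, $p_{ij}=1/a_i$ and $\eta_i=f_i$, and let $V_j$ be spanned by the $\phi_{jc}$. Then $r_{ij}=f_i$ and $\psi=\sum_i f_i^2$. Thus $\psi(x)=1$ for $x\neq o$ and $0<\psi(o)\le L$. Again Lemma 5.1 applies with $\sigma=s/28$.

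For the second assertion, note that in all three cases the weights are constant on $\mathcal J$. We give this weight to all pairs. In case (b) we also enlarge $V_1,\dots,V_D$ to the span of $f_1,\dots,f_D$, whose dimension is $D\le m/2$. In cases (a) and (b) all additional residuals then vanish.

In case (c) the additional nonzero residuals are $f_i-f_{i'}/(k-D+1)$, where $i\neq i'$ and $i,i'\le D$. They increase $\psi(x)$ by at most $2(D-1)/(k-D)\le2$ for $x\ne o$, and $\psi(o)$ by at most $Dq\le L$. Hence (iii) remains valid. ∎

### 5.2. The lower bounds

*Proof of the lower bound in Theorem 3.1.* A random division of the indices into two classes shows that every $\mathcal J$ has a bipartite subset with at least $\#\mathcal J/4$ pairs. Conditions (a)–(c) are inherited by subsets. Therefore

$$N_\varepsilon(\mathcal I,m)\ge m\,\#\mathcal J/16 \tag{5.1}$$

whenever $\mathcal J\subset\mathcal I$ satisfies one of them.

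Let $k_0$ be the number of rivals and $\mu_j:=\min\{d_j,m,s\}$. Choosing one pair for each rival gives a set of type (a). Choosing $\lfloor\mu_j/28\rfloor$ pairs for the rival $j$ gives a set of type (b). Since $\sum\mu_j\le28(k_0+\sum\lfloor\mu_j/28\rfloor)$, this accounts for the second term in the theorem.

If $s<56^2$, then $\kappa_\varepsilon\le56^2k_0$, and we are done. Otherwise let $\mathcal J$ attain the maximum in (2.4). Each of its pairs satisfies $b_j\le\sqrt s$ or $a_i\le\sqrt s$. Suppose that at least half of them satisfy the first inequality; the other case is symmetric. Keep these pairs, and then retain for each $i$ one 56th of its pairs, rounded up. At least $\kappa_\varepsilon/112$ pairs remain, and their new degrees have a product of at most

$$(a_i/56+1)\,b_j\le s/56+\sqrt s\le s/28 .$$

Thus (c) holds, and (5.1) completes the proof. ∎

*Proof of the lower bound in Theorem 3.3.* Lemma 5.2 gives $N^{\rm eq}_\varepsilon(k,m)\ge kmD/8$ for

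$$D=1,\qquad D=\lfloor\min\{k,m,s\}/28\rfloor,\qquad D=\lfloor\min\{k,s/k\}/28\rfloor,$$

by (a), (b) and (c), respectively. It remains to note that $\min\{k,s,m+s/k\}\le\min\{k,m,s\}+\min\{k,s/k\}$. ∎

## 6. Optimal designs—the generic case

We now turn to $\varepsilon=0$ and allow different dimensions. Put $n:=\sum_{(i,j)\in\mathcal I}m_j$. If two models are tested against each other in both directions, the product $\eta_i\eta_j$ occurs twice in (2.3), and these equations may become dependent.

Let $G$ be the set of edges $\{i,j\}$ for which both $(i,j)$ and $(j,i)$ belong to $\mathcal I$, and let $G[S]$ consist of the edges within $S$. Define

$$\delta:=\max_{\mathcal S}\sum_{S\in\mathcal S}\Big(\#G[S]+1-\sum_{j\in S}m_j\Big),$$

where $\mathcal S$ runs through the families, possibly empty, of disjoint nonempty subsets of $\{1,\dots,k\}$. Counts of this type, and their treatment by unions of matroids, are known from rigidity theory [Whiteley (1988)].

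**Theorem 6.1.** *Let $\mathcal I$, the weights $p_{ij}>0$ and the dimensions $m_1,\dots,m_k$ be given.*

(a) *For all linear models of these dimensions there is an optimal design with at most $n+1-\delta$ support points.*

(b) *There are such models on $[0,1]$, each spanned by a Chebyshev system of analytic functions, and a nonempty open set of parameters for which every optimal design has exactly $n+1-\delta$ support points.*

*Proof.* (a) Let $\xi$ be optimal, and restrict all functions to its support. Choose $m_j$ generators of $V_j$ such that $\eta_j$ is a multiple of the first one, say $\bar\eta_j$. Let $\mathcal L$ be spanned by the $n$ products of $r_{ij}$ with the generators of $V_j$.

For a set $S$, the $2\,\#G[S]$ products $r_{ij}\bar\eta_j$ with $\{i,j\}\in G[S]$ lie in

$$\operatorname{span}\{\bar\eta_i\bar\eta_j\mid\{i,j\}\in G[S]\}+\sum_{j\in S}\bar\eta_jV_j$$

and have integral zero. This space is either trivial or contains a function $\bar\eta_j^2$ with positive integral. Hence these products span at most $\#G[S]+\sum_{j\in S}m_j-1$ dimensions. Summation over disjoint sets gives $\dim\mathcal L\le n-\delta$.

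The designs on the support of $\xi$ that annihilate $\mathcal L$ form a polytope containing $\xi$. By (2.3), $T$ is linear on it. Thus some vertex is optimal, and a vertex has at most $\dim\mathcal L+1$ support points.

(b) We proceed in four steps.

*Step 1: A covering of $G$.* Call $F\subset G$ *assignable* if each of its edges can be assigned to one of its endpoints so that $j$ receives at most $m_j-1$ edges. The forests and the assignable sets are the independent sets of two matroids, with rank functions $\rho_1$ and $\rho_2$. By the matroid union theorem [see Oxley (2011)], the largest union of a forest $F_1$ and an assignable set $F_2$ has size

$$\min_{F\subset G}\{\#(G\setminus F)+\rho_1(F)+\rho_2(F)\}.$$

Let $F$ attain this minimum. By the deficiency form of Hall's theorem, there is $F'\subset F$ with $\rho_2(F)=\#(F\setminus F')+\sum(m_j-1)$, where the sum extends over the endpoints of $F'$. Let $S$ run through the vertex sets of the components of $F'$. Then $\rho_1(F)\ge\sum_S(\#S-1)$, and hence

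$$\#(F_1\cup F_2)\ge\#G-\#F'+\sum_S\Big(\sum_{j\in S}m_j-1\Big)\ge\#G-\delta .$$

*Step 2: A moment matrix.* Let $f_{jl}(x):=e^{\alpha_{jl}x}$, $1\le l\le m_j$, where the $\alpha_{jl}$ are distinct powers of 2. The products of two of these functions, including the squares, are linearly independent. Write $f_j:=(f_{jl})_l$ and $f:=(f_j)_j$, and denote the unit vectors by $e_l$. For a positive definite block matrix $M=(M_{ij})$ put

$$\beta_{ij}:=M_{jj}^{-1}M_{ji}e_1,\qquad r_{ij}:=f_{i1}-\beta_{ij}^Tf_j,\qquad\mathcal L(M):=\operatorname{span}\{r_{ij}f_{jl}\mid (i,j)\in\mathcal I,\ l\le m_j\}.$$

Consider a relation $\sum_{(i,j)\in\mathcal I} r_{ij}\,\lambda_{ij}^Tf_j=0$, and put $\lambda_{ij}:=0$ outside $\mathcal I$. The products involving two different models give $e_1\lambda_{ij}^T+\lambda_{ji}e_1^T=0$. Thus $\lambda_{ij}=\omega_{ij}e_1$, where $\omega_{ij}=-\omega_{ji}$ vanishes outside $G$. The remaining products give

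$$\sum_i\omega_{ij}\beta_{ij}=0\qquad(j=1,\dots,k). \tag{6.1}$$

Take $M_{jj}=I$. Prescribe $\beta_{ij}=\tau(e_1+e_l)$ if $\{i,j\}\in F_2$ is assigned to $j$, with different indices $l\ge2$ for different edges assigned to $j$. In all other cases let $\beta_{ij}=\tau e_1$. Since $\beta_{ij}$ and $\beta_{ji}$ have the same first entry, they can be used as the first column and the first row of $M_{ji}$. If the other entries are zero and $\tau>0$ is small, then $M$ is positive definite.

Now (6.1) states that $\omega$ is a circulation which vanishes on $F_2$. A circulation supported on a forest is zero, so $\omega$ is determined by its values on $G\setminus(F_1\cup F_2)$. Therefore $\dim\mathcal L(M)\ge n-\delta$.

The $\beta_{ij}$ are rational functions of $M$, so this inequality holds on a dense set of positive definite matrices. The convex cone of moment matrices $\int ff^Td\mu$ on $[0,1]$ has interior points, because the products are independent. We fix an interior point $M$ with $\ell:=\dim\mathcal L(M)\ge n-\delta$, and put $\psi:=\sum p_{ij}r_{ij}^2$.

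*Step 3: The design.* Each element of $\mathcal L(M)$ has the form $f^TBf$, where $B$ is symmetric and $\operatorname{tr}BM=0$. Since $M$ is an interior point, no nonzero element is nonnegative on $[0,1]$. If $\Phi$ is the vector of a basis of $\mathcal L(M)$, then $0$ is consequently an interior point of the convex hull of finitely many values $\Phi(x)\in\mathbb R^\ell$.

By analyticity we can perturb these points within $(0,1)$ so that any $\ell$ of the values are linearly independent and $\psi>0$ at each point. Carathéodory's theorem gives points $x_0,\dots,x_\ell$ and positive numbers $w_h$ with $\sum w_h\Phi(x_h)=0$. The $w_h$ are unique up to a common factor. Define

$$\pi(x):=\prod_{h=0}^{\ell}(x-x_h),\qquad\chi:=(\psi+\pi^2)^{-1/2},\qquad V_j:=\operatorname{span}_l\{\chi f_{jl}\},\qquad\eta_j:=\chi f_{j1}.$$

The function $\chi$ is positive and analytic, so these are analytic Chebyshev systems. For every probability measure $\zeta$, (2.2) gives

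$$T(\zeta)\le\int\chi^2\psi\,d\zeta\le1 .$$

Equality holds throughout if and only if $\zeta$ is supported on $\{x_0,\dots,x_\ell\}$ and $\int\chi^2\Phi\,d\zeta=0$. Hence there is a unique optimal measure $\xi^*$, with masses proportional to $w_h\psi(x_h)$. By part (a), $\ell=n-\delta$.

*Step 4: Perturbation.* Let a sequence of parameters converge to those just chosen. By upper semicontinuity and uniqueness, any corresponding optimal designs converge weakly to $\xi^*$. Eventually they have at least $\ell+1$ support points.

Each rival satisfies $m_j\le\ell$, since the functions $r_{ij}f_{jl}$, $l\le m_j$, are independent. By the Chebyshev property its information matrix at $\xi^*$ is nonsingular. Hence the least squares fits are eventually unique and converge, and the weighted sums of squared residuals converge in $C^2[0,1]$ to

$$\chi^2\psi=1-\pi^2/(\psi+\pi^2).$$

The limit has exactly $\ell+1$ global maxima, all with negative second derivative. The approximating functions therefore eventually have at most $\ell+1$ global maxima. By the equivalence theorem [Braess and Dette (2013), Theorem 3.1], every support point of an optimal design is such a maximum. ∎

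**Example 6.2.** Let all pairs be compared and $m_j=m$. A set $S$ of size $t$ contributes $\gamma(t):=\binom t2+1-tm$ to $\delta$. The function $\gamma$ is convex and superadditive on the positive integers, and $\gamma(1)\le0$. Hence $\delta=\max\{0,\gamma(k)\}$, and the worst-case number of support points is exactly

$$\min\Big\{k(k-1)m+1,\ \ k^2m-\binom k2\Big\}.$$

It equals $n+1$ if and only if $k\le2m$.

Conjecture 4.5 of Braess and Dette (2013) predicts $m+1$ points whenever the support size is locally constant in the parameters. By Theorem 6.1(b), it fails even as an upper bound. For four models with three parameters it predicts 4 points, whereas 37 may be necessary.

## 7. Concluding remarks

For linear models of fixed dimension, the support of an optimal design may grow with the number of comparisons (Theorem 6.1). The support needed for a given efficiency grows at most with the number of rivals, and the transition between the two is described by the graph parameter $\kappa_\varepsilon$ (Theorem 3.1). The weights also matter. If all pairs are compared and $\varepsilon=1/k$, the worst case has order $k^{3/2}$ for arbitrary weights and order $k$ for equal weights.

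These are worst-case statements, and particular families of models may need far fewer points. We have not optimized the constants in Theorems 3.1 and 3.3, and they are too large for use with a small number of models. A model that is never fitted enters only through one fixed function and may be nonlinear. The linearity of the rivals, however, is used throughout, and nonlinear rivals are not covered by our results.
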